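# A Short Proof of the Convergence Rate of the Spike-and-Slab Group Lasso in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai proved that, in a high-dimensional generalized linear model (GLM), the spike-and-slab group lasso posterior has a sparse strict local mode within $O_p(\sqrt{s_0\log G/n})$ of the truth. We give a shorter proof under the same assumptions, for canonical and non-canonical links. The mode comes from one best subset problem, and the only probability inequality used is Markov's. The proof improves $O_p$ to $o_p$ and allows arbitrarily weak signals. We also give a short proof of Bai's bound on the posterior dimension. The companion theorem on $\ell_2$ contraction of the full posterior is false as stated. We give two counterexamples and prove a corrected version.

*Keywords and phrases:* best subset selection, generalized linear model, posterior mode, posterior contraction, spike-and-slab group lasso.

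## 1 Introduction

### 1.1 Motivation

Regression problems with binary or count responses often have many groups of covariates, few of which matter. Consider independent responses with densities $\exp\{y_i\vartheta_i-b(\vartheta_i)\}$ relative to a fixed measure, where $b''>0$. A grouped GLM with link $h$ specifies
$$\vartheta_i=\xi(x_i^\top\beta),\qquad x_i^\top\beta=\sum_{g=1}^G x_{ig}^\top\beta_g,\qquad i=1,\dots,n.$$
Here $\xi=(h\circ b')^{-1}$ is increasing, $\beta_g\in\mathbb R^{m_g}$, and $p=\sum_g m_g$.

The spike-and-slab group lasso (SSGL) prior [2] extends the spike-and-slab lasso [12] to groups. It is continuous, yet its posterior modes can be exactly sparse. With the hyperparameters used in the theory, the associated penalty is very steep near zero and almost flat beyond a very small radius. It therefore behaves like a count of the nonzero groups, and our proof is built on this resemblance.

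### 1.2 Related work and contributions

Bai [1] treats both a local maximum *a posteriori* (MAP) estimator and the full SSGL posterior. The MAP proof there, the only one we know, follows Fan and Li [3] and Fan and Lv [4]. The posterior analysis follows Jeong and Ghosal [6]. More recently, Li and Lu [10] obtained oracle results for point-mass priors under a minimum signal condition.

Our contributions are as follows.

1. We reprove the MAP theorem [1, Theorem 1] under its own assumptions. This is our main result.
2. We reprove the dimension bound [1, Theorem 2], also under its own assumptions.
3. We disprove the contraction theorem [1, Theorem 3] and recover its conclusion under an additional assumption.

Several ideas are borrowed. The Taylor comparison and the final projection argument in Appendix A are as in [3, 4]. It is well known that the nonzero entries of an $\ell_0$-penalized optimizer are separated from zero; see Nikolova [11]. Zhang and Zhang [13] relate $\ell_0$ penalization to local solutions of concave penalized least squares. Appendix B uses an inequality of Le Cam ([8]; see [5, Chapter 6]), which we reprove, and the usual scheme of combining tests over a net [7].

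Section 2 specifies the prior. Sections 3 and 4 treat the mode and the full posterior. The proofs are in the appendices.

### 1.3 Notation and preliminaries

The family and the link are fixed, with $\xi$ twice differentiable. The design $X$ is deterministic. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are uniform in $n$ and in all indices, and $n$ is always taken sufficiently large. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{2,\infty}$ for the largest row norm of a matrix.

Let $S(\beta)=\{g:\beta_g\ne0\}$. The true parameter is $\beta_0$, with expectation operator $E_0$, and
$$S_0=S(\beta_0),\qquad s_0=|S_0|\ge1,\qquad m=\max_g m_g,\qquad \epsilon_n=\sqrt{s_0\log G/n}.$$
Put $\mu=b'\circ\xi$, $\mu_{0i}=\mu(x_i^\top\beta_0)$ and $\vartheta_{0i}=\xi(x_i^\top\beta_0)$. With $\eta_i=x_i^\top\beta$, the log-likelihood $\ell$ satisfies
$$\nabla_g\ell(\beta)=\sum_i x_{ig}\,\xi'(\eta_i)\{y_i-\mu(\eta_i)\},\qquad -\nabla^2\ell(\beta)=X^\top\Sigma(\beta)X,\tag{1.1}$$
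where
$$\Omega(\beta)=\operatorname{diag}\{\xi'(\eta_i)\mu'(\eta_i)\},\qquad \Sigma(\beta)=\Omega(\beta)-\operatorname{diag}\big[\xi''(\eta_i)\{y_i-\mu(\eta_i)\}\big].$$
Under $\beta$, the score $\nabla\ell(\beta)$ has mean zero and covariance $X^\top\Omega(\beta)X$. For a canonical link, $\Sigma=\Omega$.

## 2 Prior specification and the log-posterior

Let $\Psi(v\mid\lambda)=\lambda^de^{-\lambda\|v\|}/(d!\,V_d)$ for $v\in\mathbb R^d$, where $V_d$ is the volume of the unit ball. Under this density, $\|v\|$ has mean $d/\lambda$. The SSGL prior $\Pi$ has density
$$\prod_{g=1}^G\{(1-\theta)\Psi(\beta_g\mid\lambda_0)+\theta\Psi(\beta_g\mid\lambda_1)\}.$$
Throughout we use the hyperparameters of [1]:
$$\lambda_0=(1-\theta)/\theta\asymp G^c\quad(c>2),\qquad \lambda_1\asymp1/n.\tag{2.1}$$
With $\Delta=\lambda_0-\lambda_1$, the two weighted components cross at the radius
$$\omega_g=\Delta^{-1}\log\{\lambda_0(\lambda_0/\lambda_1)^{m_g}\}.$$
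Up to a constant, the log-posterior is
$$Q(\beta)=\ell(\beta)-\sum_g\rho_g(\|\beta_g\|),\qquad \rho_g(t)=\lambda_1t-\log\{1+e^{\Delta(\omega_g-t)}\}.\tag{2.2}$$

## 3 Characterization of a local mode

### 3.1 Convergence rate

Let $\mathcal N_0=\{\delta:\|\delta-\beta_0\|\le\epsilon_n\}$. The assumptions of [1] are the following.

**(A1)** $G\gg n$ and $\log G=o(n^{1/2})$.

**(A2)** $s_0=o(n^{1/2}/\log G)$ and $m=O(\log n\wedge(\log G/\log n))$.

**(A3)** The design satisfies, for every $\delta\in\mathcal N_0$:

- (i) $|x_{ij}|=O(\log G)$.
- (ii) The smallest eigenvalues of $X_{S_0}^\top\Sigma(\delta)X_{S_0}$ and $X_{S_0}^\top\Omega(\delta)X_{S_0}$ are $\gtrsim n$. The largest eigenvalue of the latter is $o(n\log G/\log n)$.
- (iii) $\|X_{S_0}^\top\Sigma(\delta)X_g\|_{2,\infty}=O(n)$ for $g\notin S_0$.

**(A4)** For every $i$:

- (i) $\operatorname{Var}_0(y_i)\lesssim G$, and $E_0|y_i-\mu_{0i}|^k\le\frac{k!}{2}L^{k-2}E_0y_i^2$ for all integers $k\ge2$ and a constant $L>0$.
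- (ii) $\xi'(x_i^\top\beta)=O(1)$ for all $\beta$.

In [1], (A4)(ii) is written with "$<\infty$" and used as a bound independent of $n$, which is how we have stated it. We need it only on $\mathcal N_0$.

As in [1], (A3) carries no exceptional event, so it holds almost surely when $\Sigma$ depends on $Y$. We need less. It suffices that $X_{S_0}^\top\Sigma(\delta)X_{S_0}\succeq0$ almost surely, and that the bounds in (A3) hold with probability tending to one. Semidefiniteness is automatic for canonical links, for probit regression, and for negative binomial regression with the log link.

**Theorem 1 (rate of a local MAP estimator).** *Assume (2.1) and (A1)–(A4). There is a $\widehat\beta$ that is a strict local maximizer of $Q$ on $\mathbb R^p$ with probability tending to one, and that satisfies*
$$\widehat\beta_{S_0^c}=0,\qquad \|\widehat\beta-\beta_0\|=o_p\Big(\sqrt{s_0\log G/n}\Big).$$

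*Proof.* Appendix A. ∎

Taking every $m_g=1$ gives the corresponding result for the spike-and-slab lasso [1, Corollary 1].

### 3.2 Comparison with the earlier proof

The mode can be described directly. Put
$$\tau=G^{-1-c/2},\qquad B=\{\beta\in\mathcal N_0:\beta_{S_0^c}=0\},\qquad F(\beta)=\ell(\beta)-\sum_g\rho_g(\|\beta_g\|\vee\tau),$$
and choose
$$\widehat\beta\in\operatorname*{arg\,max}_{\beta\in B}\ \{F(\beta)-|S(\beta)|\}.\tag{3.1}$$
A maximizer exists because the objective is upper semicontinuous and $B$ is compact.

Thus we cut off the steep part of the penalty and charge one unit per nonzero group in its place. A group of norm at most $\tau$ cannot raise the log-likelihood by one unit, so each group of $\widehat\beta$ is zero or lies in the flat region. The spike holds the zero groups in place, and the concavity of $\ell$ holds the others.

This removes the grouped version of the optimality criterion of [4], the Hessian of the group penalty, Bernstein's tail inequality, and both union bounds over inactive groups.

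We add one calculus estimate, Lemma A1, which is needed only when the link is non-canonical and some active group has norm below $\epsilon_n$. The theorem permits such weak signals, but the argument in [1] does not cover them. It treats the penalty as flat at every nonzero group, which fails for $\|\beta_g\|\le\omega_g$.

## 4 Characterization of the posterior distribution

### 4.1 Dimension and contraction rate

For the full posterior, [1] replaces (A3)–(A4) by the following.

**(B3)** The design satisfies:

- (i) $|x_{ij}|=O(\log G)$.
- (ii) $\lambda_{\min}(X_S^\top\Omega(\beta_0)X_S)\gtrsim n$ for $|S|\le s_0$. For some $M\ge1$, $\lambda_{\max}(X_g^\top\Omega(\beta)X_g)\lesssim n\log G$ for all $g$ and all $\|\beta-\beta_0\|\le G^M$.

**(B4)** $\|\beta_0\|_\infty=O(\log G)$.

The generalized dimension of $\beta$ is $\nu(\beta)=\#\{g:\|\beta_g\|>\omega_g\}$.

**Theorem 2 (posterior dimension).** *Under (2.1), (A1)–(A2) and (B3)–(B4), there is an integer $K_1$ such that $E_0\Pi(\nu(\beta)>K_1s_0\mid Y)\to0$.*

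Theorem 3 of [1] asserts $\ell_2$ contraction at rate $\epsilon_n$ under these same assumptions. Section 4.2 shows that they do not suffice. We add the following condition, with $k=(K_1+1)s_0$.

**(B5)** The model satisfies:

- (i) The lower eigenvalue bound in (B3)(ii) holds for $|S|\le k$.
- (ii) Fix any $K$ and let $n$ be large. Whenever $|S(\beta-\beta_0)|\le k$ and $\|\beta-\beta_0\|\le K\epsilon_n$, all the numbers $\xi'(x_i^\top\beta)$ and $b''(\xi(x_i^\top\beta))$ are at least half their values at $\beta_0$.

Part (ii) is automatic in Gaussian linear regression. In logistic and log-link negative binomial regression, $\log\xi'$ and $\log(b''\circ\xi)$ are Lipschitz, so it holds if $s_0^2\,m\log G\,\max_{i,j}x_{ij}^2=o(n)$.

**Theorem 3 (corrected contraction theorem).** *Under the assumptions of Theorem 2 and (B5), there is a constant $K$ such that $E_0\Pi(\|\beta-\beta_0\|>K\epsilon_n\mid Y)\to0$.*

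*Proofs.* Appendix B. ∎

### 4.2 Failure of contraction under the original assumptions

Neither part of (B5) can be deleted.

**Proposition 1.** *There are (a) a Gaussian model satisfying (B5)(ii) and (b) a logistic model satisfying (B5)(i), both meeting the assumptions of Theorem 2, in which*
$$E_0\Pi(\|\beta-\beta_0\|\le K\epsilon_n\mid Y)\to0\quad\text{for every fixed }K.$$

*Proof.* Appendix B. ∎

## Appendix A. Proofs for Section 3

Both appendices use these consequences of (2.1) and (A1)–(A2):
$$n\le G,\quad m\log n\lesssim\log G,\quad s_0\log^2G\le n,\quad n^{-1/2}\le\epsilon_n\to0,\quad 0<\omega_g\lesssim G^{-c}\log^2G.$$

With $q=\{1+e^{\Delta(t-\omega_g)}\}^{-1}$, we have $\rho_g'(t)=\lambda_1+\Delta q$ and $\rho_g''(t)=-\Delta^2q(1-q)$. If $t\le\omega_g$, then $q\ge1/2$. If $t\ge\tau$, then $q\le e^{-\Delta\tau/2}$, because $\omega_g\le\tau/2$. Since $\Delta\tau\asymp G^{c/2-1}$, it follows that
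$$\rho_g'\ge2/\tau\ \text{ on }[0,\omega_g],\qquad 0<\rho_g'\le1\ \text{ and }\ \rho_g''\ge-1\ \text{ on }[\tau,\infty).\tag{A.1}$$

The next lemma may be skipped for canonical links.

**Lemma A1.** *Let $w_i=\|x_{iS_0}\|$. Under the assumptions of Theorem 1, uniformly in $i$ and $\beta\in B$,*
$$(1\wedge w_i)\,\xi'(x_i^\top\beta)\,|\mu(x_i^\top\beta)-\mu_{0i}|\lesssim G\log G.$$

*Proof.* Suppose $w=w_i>0$. Let $J$ be the interval between $\eta_0=x_i^\top\beta_0$ and $\eta=x_i^\top\beta$, whose length is at most $w\epsilon_n$. Let $I$ be the closed convex hull of the support of the response, and put $N=n\log G$.

Each $u\in J$ equals $x_i^\top\delta$ for some $\delta\in B$. The matrix $X_{S_0}^\top\Sigma(\delta)X_{S_0}$ is affine in $Y$, so it is positive semidefinite for every $Y\in I^n$. Take $y_j=\mu(x_j^\top\delta)$ for $j\ne i$, and evaluate quadratic forms at $x_{iS_0}$. As $\lambda_{\max}(X_{S_0}^\top\Omega(\delta)X_{S_0})\le N$, we obtain
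$$\xi'(u)\mu'(u)\le N/w^2,\qquad \xi''(u)\{y-\mu(u)\}\le N/w^2\qquad(u\in J,\ y\in I).\tag{A.2}$$

If $2\mu(\eta)-\mu_{0i}\in I$, we may take $y=2\mu(u)-\mu_{0i}$ and add the two bounds. This shows that $\xi'(u)\{\mu(u)-\mu_{0i}\}$ has derivative at most $2N/w^2$ on $J$. It vanishes at $\eta_0$ and has the sign of $u-\eta_0$, so its absolute value is at most $2N\epsilon_n/w$, which suffices.

Otherwise put $d=|\mu(\eta)-\mu_{0i}|$. Then $\mu_{0i}$ is within $2d$ of a finite endpoint of $I$, so $E_0y_i^2\lesssim G+d^2$. By (A4)(ii) it is enough to show $d\lesssim G$, which is clear for bounded $I$. By symmetry we may thus assume that $I$ is bounded below only and that $\eta<\eta_0$. Letting $y\to\infty$ in (A.2) shows that $\xi'$ is nonincreasing on $J$.

Put $a=1/(4L)$. The function $s\mapsto\log E_0e^{s(y_i-\mu_{0i})}$ is convex and nonnegative. By summing the moment bounds in (A4)(i), it is at most $\log(1+4a^2E_0y_i^2)$ at $s=\pm2a$. Its derivative therefore satisfies
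$$|b'(\vartheta_{0i}+s)-\mu_{0i}|\le a^{-1}\log(1+4a^2E_0y_i^2)\qquad(|s|\le a).\tag{A.3}$$
The part of $J$ where $\xi'\le a/(w\epsilon_n)$ is empty or an interval ending at $\eta_0$. Across it $\xi$ changes by at most $a$, so (A.3) applies. On the rest of $J$, (A.2) gives $\mu'\le N\epsilon_n/(aw)$. Hence $d\lesssim\log(G+d^2)+N\epsilon_n^2$. Since $N\epsilon_n^2\le n$, this gives $d\lesssim G$. ∎

### Proof of Theorem 1

Let $\widehat\beta$ be given by (3.1). It vanishes outside $S_0$ by construction.

*Step 1 (rate).* By (A2) and (A3)(ii),
$$E_0\|\nabla_{S_0}\ell(\beta_0)\|^2=\operatorname{tr}\{X_{S_0}^\top\Omega(\beta_0)X_{S_0}\}\le s_0m\cdot o(n\log G/\log n)=o(n^2\epsilon_n^2).$$
Each truncated penalty is 1-Lipschitz by (A.1). Comparing $\widehat\beta$ with $\beta_0$ in (3.1) therefore gives $\ell(\widehat\beta)-\ell(\beta_0)\ge-s_0\epsilon_n-s_0\ge-2s_0$. Taylor's theorem, (A3)(ii) and Markov's inequality yield
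$$n\|\widehat\beta-\beta_0\|^2\lesssim\epsilon_n\|\nabla_{S_0}\ell(\beta_0)\|+2s_0=o_p(n\epsilon_n^2).$$

*Step 2 (a crude gradient bound).* We claim that, with probability tending to one,
$$\max_g\max_{\beta\in B}\|\nabla_g\ell(\beta)\|<1/\tau.\tag{A.4}$$
By Markov's inequality, $R=\sum_i|y_i-\mu_{0i}|=O_p(n\sqrt G)$. Since $\|x_{ig}\|\lesssim\log^2G$, (1.1) gives $\|\nabla_g\ell(\beta_0)\|\lesssim R\log^2G$ for all $g$ at once.

For $g\notin S_0$, (A3)(iii) shows that $\nabla_g\ell$ varies over $B$ by $O(\sqrt{s_0m}\,n\epsilon_n)=O(n^2)$. For $g\in S_0$ and a canonical link, (A3)(ii) gives the same bound $O(n^2)$. For $g\in S_0$ and a general link, $\|x_{ig}\|\lesssim(1\wedge w_i)\log^2G$, so (1.1) and Lemma A1 give $\|\nabla_g\ell\|\lesssim(R+nG\log G)\log^2G$ on $B$.

The left side of (A.4) is thus $O_p(G^2\log^3G)$. This is $o_p(1/\tau)$ because $c>2$.

*Step 3 (strict local maximum).* Work on the event where (A.4) holds and $\|\widehat\beta-\beta_0\|\le\epsilon_n/2$.

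Suppose $0<\|\widehat\beta_g\|\le\tau$ for some $g$, and set this group to zero. The new vector lies in $B$ and has the same truncated penalty. The value of $\ell$ falls by less than one, while $|S(\cdot)|$ falls by one. This contradicts (3.1), so every nonzero group of $\widehat\beta$ has norm greater than $\tau$. Consequently $Q-F$ is constant near $\widehat\beta$ on the subspace
$$T=\{\beta:S(\beta)\subseteq S(\widehat\beta)\}.$$

By (A.1), $t\mapsto\rho_g(t\vee\tau)+t^2/2$ is convex and increasing on $[0,\infty)$, so its composition with $\|\beta_g\|$ is convex. By (A3)(ii), $\ell(\beta)+\|\beta\|^2/2$ is strictly concave on $B$. Hence $F$ is strictly concave on $B$. By (3.1), $\widehat\beta$ maximizes $F$ on $B\cap T$, and it must do so uniquely. It is therefore a strict local maximizer of $Q$ on $T$.

Finally, by continuity, $\max_g\|\nabla_g\ell\|<1/\tau$ on a ball in $\mathbb R^p$ around $\widehat\beta$, whose radius we take below $\min_g\omega_g$. Let $\beta$ lie in this ball and let $\beta'$ be its projection onto $T$. By (A.1),
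$$Q(\beta)\le Q(\beta')+\Big(\frac1\tau-\frac2\tau\Big)\sum_{g\notin S(\widehat\beta)}\|\beta_g\|.$$
If the ball is small enough, the right side is less than $Q(\widehat\beta)$ unless $\beta=\widehat\beta$. ∎

**Remark A1.** It is conjectured in [1] that an irrepresentability condition such as (A3)(iii) is necessary. In Theorem 1 it can be deleted whenever $\max_i\log(1+E_0y_i^2)\lesssim G$. For Bernoulli, Poisson, negative binomial and gamma responses, this already follows from $\operatorname{Var}_0(y_i)\lesssim G$.

Indeed, if $w_i<1$, then $\vartheta_i$ varies over $B$ by $O(\epsilon_n)$, so (A.3) gives Lemma A1 without the factor $1\wedge w_i$. The general-link bound in Step 2 then applies to every $g$, and (A3)(iii) is used nowhere else.

## Appendix B. Proofs for Section 4

Write $\|u\|_*=\sum_g\|u_g\|$, and let $f_\beta$ be the joint density of $Y$, with $f_0=f_{\beta_0}$. By (B3)(ii) and the triangle inequality,
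$$\|\Omega(\beta)^{1/2}Xu\|\lesssim\sqrt{n\log G}\,\|u\|_*\qquad(\|\beta-\beta_0\|\le1).\tag{B.1}$$

We need two facts about the prior. First, beyond $\omega_g$ the weighted spike is smaller than the weighted slab, so
$$\Pi(\|\beta_g\|>\omega_g)\le2\theta.\tag{B.2}$$
Second, if $|S(\beta^*)|\le n$, then
$$\Pi(\|\beta-\beta^*\|_*\le2/n)\ge\frac12\prod_{g\in S(\beta^*)}\frac{\theta\,(\lambda_1n^{-2})^{m_g}}{m_g!}\,e^{-\lambda_1(1+\|\beta_g^*\|)}.\tag{B.3}$$
To see this, note that each factor is a lower bound for $\Pi(\|\beta_g-\beta_g^*\|\le n^{-2})$. The remaining groups all come from the spike with probability at least $1-G\theta\to1$. Given this, the sum of their norms has mean at most $Gm/\lambda_0=o(1/n)$, so it is at most $1/n$ with probability tending to one.

### B.1 Proof of Theorem 2

**Lemma B1.** *Under the assumptions of Theorem 2, there is an integer $C_1$ such that, uniformly over measurable sets $A$ and tests $\phi$,*
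$$E_0\Pi(A\mid Y)\le E_0\phi+G^{C_1s_0}\int_AE_\beta(1-\phi)\,d\Pi(\beta)+o(1).$$

*Proof.* Let $U=\{\|\beta-\beta_0\|_*\le2/n\}$. By (B.3), (B4) and $m\log n\lesssim\log G$, we have $\Pi(U)\ge G^{-C_1s_0}$ for some $C_1$. For $\beta=\beta_0+u\in U$, the Cauchy–Schwarz inequality and (B.1) give
$$\int|f_\beta-f_0|\le\int_0^1E_{\beta_0+tu}\big|u^\top\nabla\ell(\beta_0+tu)\big|\,dt\lesssim\sqrt{\log G/n}\to0.$$
In $E_0\{(1-\phi)\Pi(A\mid Y)\}$ we may therefore replace $f_0$ by $\Pi(U)^{-1}\int_Uf_\beta\,d\Pi$ at a cost of $o(1)$. This density is at most $G^{C_1s_0}\int f_\beta\,d\Pi$. Bayes' formula $\Pi(A\mid Y)\int f_\beta\,d\Pi=\int_Af_\beta\,d\Pi$ completes the proof. ∎

*Proof of Theorem 2.* By (B.2) and independence, $\Pi(\nu(\beta)\ge j)\le(2G\theta)^j\le G^{-j}$. Apply Lemma B1 with $\phi=0$ and $K_1=C_1+1$. ∎

### B.2 Proof of Theorem 3

By Theorem 2, it suffices to consider
$$A=\{\beta:\nu(\beta)\le K_1s_0,\ \|\beta-\beta_0\|>K\epsilon_n\}.$$
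Write $\Omega(\beta_0)=\operatorname{diag}(\sigma_i^2)$, and let $\kappa n$ be the eigenvalue bound in (B5)(i).

*Step 1 (finitely many directions).* For $\beta\in A$, put $u=K\epsilon_n(\beta-\beta_0)/\|\beta-\beta_0\|$. Form $v$ from $u$ by zeroing the groups outside $S_0\cup\{g:\|\beta_g\|>\omega_g\}$ and rounding the other entries toward zero to multiples of $n^{-3}$. Then $|S(v)|\le k$ and
$$\|u-v\|_*\lesssim G^{1-c}\log^2G+k\sqrt m\,n^{-3}=o\big(1/(n\sqrt{\log G})\big).$$
Hence $K\epsilon_n/2\le\|v\|\le K\epsilon_n\le1$, and (B.1) gives $\sigma_i|x_i^\top(u-v)|\le n^{-1/2}$ for every $i$. At most $G^k(3n^3)^{km}\le G^{C_2s_0}$ vectors $v$ arise, where $C_2$ does not depend on $K$.

Obtain $z_i$ by moving $x_i^\top v$ toward zero by $1/(\sigma_i\sqrt n)$, stopping at zero. If $\sigma_i=0$, put $z_i=0$. The vector $z$ depends only on $v$. Each $z_i$ lies between $0$ and $x_i^\top u$, and hence between $0$ and $x_i^\top(\beta-\beta_0)$. By (B5)(i),
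$$\Big(\sum_i\sigma_i^2z_i^2\Big)^{1/2}\ge\sqrt{\kappa n}\,\|v\|-1\ge\sqrt{\kappa n}\,K\epsilon_n/4.$$

*Step 2 (tests).* Let $f^v$ be the joint density with natural parameters $\vartheta_i^v=\xi(x_i^\top\beta_0+z_i)$, and let $\phi_v=\mathbf 1\{f^v>f_0\}$. Both error probabilities of this test are at most
$$\int\sqrt{f_0f^v}=\exp\Big[-\sum_i\Big\{\frac{b(\vartheta_{0i})+b(\vartheta_i^v)}2-b\Big(\frac{\vartheta_{0i}+\vartheta_i^v}2\Big)\Big\}\Big].$$
Apply (B5)(ii) along the segment from $\beta_0$ to $\beta_0+v$. The $i$th summand is at least $b''(\vartheta_{0i})(\vartheta_i^v-\vartheta_{0i})^2/16\ge\sigma_i^2z_i^2/64$. Both errors are thus at most $G^{-\kappa K^2s_0/1024}$.

The test rejects for large values of $\sum_i(\vartheta_i^v-\vartheta_{0i})y_i$. A one-parameter exponential family is stochastically increasing in its natural parameter [9, Section 3.4], and $\vartheta_i^v$ lies between $\vartheta_{0i}$ and $\xi(x_i^\top\beta)$. Each of the independent summands is therefore stochastically at least as large under $f_\beta$ as under $f^v$. So the same bound holds for $E_\beta(1-\phi_v)$.

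Lemma B1 with $\phi=\max_v\phi_v$ now gives
$$E_0\Pi(A\mid Y)\le(G^{C_2s_0}+G^{C_1s_0})\,G^{-\kappa K^2s_0/1024}+o(1),$$
which tends to zero for large $K$. ∎

### B.3 Proof of Proposition 1

In both examples all groups have size one, and $e_g$ denotes a coordinate vector.

*(a)* Take Gaussian linear regression with $G=n^2$, $\beta_0=e_1$, and every entry of $X$ equal to one. Since $s_0=1$, the assumptions of Theorem 2 hold, as does (B5)(ii). The posterior is invariant under permutations of the coordinates. The $G$ disjoint balls of radius $1/2$ around $e_1,\dots,e_G$ therefore each have posterior mass at most $1/G$.

*(b)* Take logistic regression with $G=\lceil\exp(n^{2/5})\rceil$. Put $r=n^{-1/4}$ and $\beta_0=r(e_1+e_2)$, so that $\epsilon_n\asymp n^{-3/10}=o(r)$.

Let $Z_3\in\mathbb R^n$ equal $\log G$ in its first $\lceil n/\log^2G\rceil$ entries and zero elsewhere. For $g\ne3$, let $Z_g$ vanish in those entries and take values $\pm1$ elsewhere, with $\max_{g\ne g'}|Z_g^\top Z_{g'}|=o(n)$. Such signs exist by Hoeffding's inequality and a union bound, because $\log G=o(n)$. Set
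$$X_3=Z_1+Z_2+Z_3,\qquad X_g=Z_g\quad(g\ne3).$$
Any bounded number of the vectors $Z_g/\sqrt n$ are asymptotically orthonormal. Also $\Omega(\beta_0)\succeq I_n/5$, and $\Omega(\beta)\preceq I_n/4$ for all $\beta$. Hence the assumptions of Theorem 2 and (B5)(i) hold.

The sparser vector $\beta^*=re_3$ satisfies
$$\|X(\beta^*-\beta_0)\|_1=r\|Z_3\|_1\asymp n^{7/20}=o(\log G).$$
Each logistic log-likelihood term is 1-Lipschitz in its linear predictor, and every column of $X$ has $\ell_1$ norm at most $3n$. Thus $f_\beta/f_0\ge G^{-o(1)}$ whenever $\|\beta-\beta^*\|_*\le2/n$, uniformly in $Y$. By (B.3),
$$\int(f_\beta/f_0)\,d\Pi\gtrsim\theta n^{-3}G^{-o(1)}=\theta G^{-o(1)}.$$
On $A=\{\|\beta-\beta_0\|\le r/2\}$ we have $|\beta_1|>\omega_1$ and $|\beta_2|>\omega_2$. By (B.2), $E_0\int_A(f_\beta/f_0)\,d\Pi=\Pi(A)\le4\theta^2$. It follows that $E_0\Pi(A\mid Y)\le\theta G^{o(1)}\to0$, and $A$ eventually contains the ball of radius $K\epsilon_n$ around $\beta_0$. ∎
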